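\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Cc}{C^{\mathrm{c}}}
\newcommand{\Cn}{C^{\mathrm{nc}}}

\begin{document}
\title{Capacity with Causal and Non-Causal Side Information:\\ A Direct Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a discrete memoryless channel with i.i.d.\ side information $S_T$ at the transmitter and $S_R$ at the receiver, Jafar proved that the non-causal capacity exceeds the causal capacity by at most $H(S_T|S_R)$. The two are therefore equal when $S_T$ is a function of $S_R$. We prove both statements with one chain of four inequalities. The point is that a letter of a non-causal code, with the side information at all other times held fixed, is already a causal encoder. The proof uses only Fano's inequality, basic properties of mutual information, and the direct coding theorem for a channel without state. It needs no formula for either capacity and no separate genie theorem. The same chain treats the two-user multiple access channel, with arbitrarily correlated side information at the transmitters, and the sum capacity of the degraded broadcast channel. A short cut-set argument treats the physically degraded relay channel whose source and relay share their side information.
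\end{abstract}

\section{Introduction}
A transmitter may learn the state of its channel as transmission proceeds, or it may learn the whole state sequence in advance. Shannon \cite{Shannon58} found the capacity in the first, causal, case, and Gel'fand and Pinsker \cite{GP} found it in the second. Jafar \cite{Jafar} compared the two. His main result is that they agree when the receiver knows the transmitter's side information, and that in general they differ by at most $H(S_T|S_R)$ \cite[Theorems 1 and 4]{Jafar}. He obtains the equality by reducing the Gel'fand--Pinsker formula to the causal formula of Caire and Shamai \cite{CS}. A second theorem, on the value of a genie at the receiver, then gives the general bound.

Two more elementary routes to the equality are known. The textbook route \cite[Section 7.4]{EK} proves a non-causal converse ending in $\max I(X;Y|S_R)$. It then designs a causal scheme that attains this number, either by multiplexing codebooks \cite{GV} or by representing the optimal input law as a random Shannon strategy \cite{CS,Kim}. Recently Lapidoth, Ni and Wang \cite{LNW} avoided the formula altogether. They select a typical state sequence on which the non-causal code works well, lengthen the block, and reorder the channel uses so as to imitate that sequence. Their argument covers every network in which no node both transmits and receives and all nodes see a common finite state. After either route, the general bound still requires the genie step.

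This paper is organized around three questions.
\begin{enumerate}
\item {\it Direct comparison:} Can the capacities be compared without computing them and without imitating a whole block?
\item {\it Imperfect receiver knowledge:} Can one argument give both the equality and the bound $H(S_T|S_R)$?
\item {\it Multiple users:} Does that argument still work when different transmitters see different side information?
\end{enumerate}
Section \ref{sec:main} answers the first two, and Section \ref{sec:mac} answers the third for the multiple access channel. Sections \ref{sec:bc} and \ref{sec:relay} treat the degraded broadcast and relay channels, the other two channels for which \cite{Jafar} states the result.

The ingredients have a history. Placing a state-dependent map in front of the channel is Shannon's idea \cite{Shannon58}. Our first two inequalities are the usual opening of a converse, and the third is a one-letter form of Jafar's genie idea. Conditioning on the states at other times, so as to extract memoryless strategies from a code, is the converse method of Como and Y\"uksel \cite{CY}. \c{S}en, Alajaji, Y\"uksel and Como \cite{SAYC} extended it to non-causal encoders whose side information is known to the receiver. Our contribution is to combine these ingredients so that the converse ends at the operational causal capacity, whatever the receiver knows.

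\section{Background and Channel Model}\label{sec:model}
We use the model of \cite{Jafar}. All alphabets are finite, and logarithms are binary. The triples $(S_i,S_{T,i},S_{R,i})$ of channel state, transmitter side information and receiver side information are i.i.d.\ and independent of the uniform message $W$. The channel $P(y|x,s)$ is memoryless. We abbreviate
\[
T=S_T,\qquad Z=(Y,S_R),\qquad \Delta=H(S_T|S_R).
\]
A causal encoder sends $X_i=x_i(W,T^i)$, a non-causal encoder sends $X_i=x_i(W,T^n)$, and the decoder sees $Z^n$. The capacities $\Cc$ and $\Cn$ are the suprema of the rates achievable with vanishing average error probability. For either kind of encoder, $Z_1,\dots,Z_n$ are independent given $(W,T^n)$, and $Z_i$ is drawn from $(X_i,T_i)$ according to
\begin{equation}\label{eq:law}
P(y,s_R|x,t)=\sum_s P(s,s_R|t)P(y|x,s).
\end{equation}

We need two standard facts. The first is Fano's inequality: codes of rate $R$ with vanishing error probability satisfy
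\begin{equation}\label{eq:fano}
n(R-\epsilon_n)\le I(W;Z^n),\qquad \epsilon_n\to0 .
\end{equation}
The second is the direct coding theorem \cite{Shannon48}: on a discrete memoryless channel (DMC) from $U$ to $Z$, for any input distribution, every rate below $I(U;Z)$ is achievable.

Fix a finite alphabet for $U$ and a function $g$. A causal transmitter can send $X_i=g(U_i,T_i)$ at every time $i$, and this creates a DMC from $U$ to $Z$. The second fact therefore says that
\begin{equation}\label{eq:direct}
I(U;Z)\le \Cc\quad\text{whenever $X=g(U,T)$ and $U$ is independent of $(S,T,S_R)$.}
\end{equation}

\section{Comparing the Causal and Non-Causal Capacities}\label{sec:main}
\begin{theorem}[{Jafar \cite[Theorems 1 and 4]{Jafar}}]\label{thm:main}
For the channel of Section \ref{sec:model},
\[
\Cc\le\Cn\le\Cc+H(S_T|S_R).
\]
In particular, $\Cn=\Cc$ if $S_T$ is a function of $S_R$.
\end{theorem}

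\begin{proof}
Every causal code is a non-causal code, so $\Cc\le\Cn$. Now take any non-causal code, and let $Q_i=(T_j)_{j\ne i}$. Then
\begin{align}
I(W;Z^n)&\le I(W;Z^n|T^n)\label{eq:a}\\
&\le\sum_{i=1}^n I(W;Z_i|T^n)\label{eq:b}\\
&\le\sum_{i=1}^n \bigl[I(W;Z_i|Q_i)+\Delta\bigr]\label{eq:c}\\
&\le n(\Cc+\Delta).\label{eq:d}
\end{align}
Step \eqref{eq:a} holds because $W$ is independent of $T^n$. Step \eqref{eq:b} holds because the $Z_i$ are independent given $(W,T^n)$. Step \eqref{eq:c} is the chain rule, since $Z_i$ includes $S_{R,i}$:
\[
I(W;Z_i|T_i,Q_i)\le I(W;Z_i,T_i|Q_i)\le I(W;Z_i|Q_i)+H(T_i|S_{R,i}).
\]
For \eqref{eq:d}, condition on $Q_i=q$. Then $X_i$ is a function of $(W,T_i)$, while $(S_i,T_i,S_{R,i})$ keeps its law and remains independent of $W$. So \eqref{eq:direct} with $U=W$ gives $I(W;Z_i|Q_i=q)\le\Cc$.

By \eqref{eq:fano}, every non-causally achievable rate is at most $\Cc+\Delta$.
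\end{proof}

In the last step the message set of the given code serves as the input alphabet of a DMC. Its size does not matter, because $n$, $i$ and $q$ are fixed when \eqref{eq:direct} is applied and the bound $\Cc$ depends on none of them.

\subsection{Comparison with Earlier Proofs}
The proof in \cite{Jafar} rests on the Gel'fand--Pinsker theorem, the Caire--Shamai theorem and the genie theorem. None of these is used above. The textbook proof continues from \eqref{eq:b} to an optimization over input laws, and must then build a scheme to match. Here the given code supplies the map $g$, so both tasks disappear. Unlike \cite{LNW}, we need no choice of a typical sequence, no longer block, no matching of time indices and no estimate of the probability that the matching fails.

We do use \eqref{eq:fano} and the direct coding theorem, which \cite{LNW} does not need for the equality. For the full theorem this adds no prerequisite. The genie step of \cite{Jafar} already uses both, when it writes capacity as a limit of mutual informations.

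Multiplexing and reordering also depend on each value of $T$ occurring many times, and the proof above does not. It gives $\Cn=\Cc$ for standard Borel alphabets as well, with $T$ a measurable function of $S_R$ and no input cost constraint. Indeed, $W$ is still finite, $H(T_i|S_{R,i})=0$, and \eqref{eq:direct} extends to general $Z$ because $I(U;Z)$ is the supremum of its values over finite quantizations of $Z$.

\subsection{Coding on the Input Alphabet}
In \cite{Jafar} the equality comes with a formula that has no auxiliary variable. We did not need that formula, but the usual argument \cite{CS,Kim} recovers it from \eqref{eq:b}.

\begin{corollary}\label{cor:formula}
If $T$ is a function of $S_R$, then $\Cc=\Cn=\max_{P(x|t)}I(X;Y|S_R)$, where $X$ is independent of $(S,S_R)$ given $T$.
\end{corollary}
\begin{proof}
For such $X$ we have $I(X;Z|T)=I(X;Y|S_R)$. By \eqref{eq:law}, the $i$th term of \eqref{eq:b} is at most $I(X_i;Z_i|T_i)$, which gives the upper bound. For the lower bound, let $U=(U(t))_t$ be a table of independent input letters with $U(t)\sim P(\cdot|t)$, and send $X=U(T)$. Since $T$ is a function of $Z$ and is independent of $U$, we get $I(U;Z)=I(U;Z|T)=I(X;Z|T)$. Now apply \eqref{eq:direct}.
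\end{proof}

A codeword in this scheme consists of one word over the input alphabet for each $t$. At time $i$ the transmitter sends the $i$th letter of word $T_i$.

\subsection{Example: Memory with Defects}
The coefficient of $\Delta$ in Theorem \ref{thm:main} cannot be replaced by a smaller universal constant. Consider an $m$-ary memory cell that is stuck at a uniformly random value with probability $p$, and otherwise stores its input \cite{HE}. The writer knows the condition $T$ of the cell, and the reader has no side information. Thus $\Delta=h(p)+p\log m$, where $h$ is the binary entropy function.

For this example only, we use the classical formulas. By \cite{GP}, $\Cn\ge I(U;Y)-I(U;T)$ for any $P(u,x|t)$. Taking $U=Y$, with uniform input on working cells, gives $\Cn\ge(1-p)\log m$. By \cite{Shannon58}, $\Cc$ is the maximum of the left side of \eqref{eq:direct}. Only the input to a working cell matters, so this is the capacity of the $m$-ary symmetric channel with error probability $e=p(1-1/m)$. Hence
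\[
\Cn-\Cc\ge h(e)+e\log(m-1)-p\log m .
\]
As $p\to0$ the ratio of the right side to $\Delta$ tends to $1-1/m$, and $m$ is arbitrary.

\section{Multiple Access Channel with Correlated Side Information}\label{sec:mac}
The channel is now $P(y|x_1,x_2,s)$, and the tuples $(S,S_{T1},S_{T2},S_R)$ are i.i.d.\ with any joint law. The messages are independent, and transmitter $k$ sees only $W_k$ and its own side information $S_{Tk}$. Put $T=(S_{T1},S_{T2})$ and $\Delta=H(T|S_R)$. For nonempty $A\subseteq\{1,2\}$, write $R(A)=\sum_{k\in A}R_k$.

We use the direct theorem of Ahlswede and Liao for a channel without state \cite[Chapter 4]{EK}. If the inputs $U_1,U_2$ are independent given a finite time-sharing variable $Q$, the capacity region contains every nonnegative pair with
\begin{equation}\label{eq:mac}
R(A)\le I_A:=I(U_A;Z|U_{A^c},Q)\quad\text{for all nonempty }A.
\end{equation}
As in \eqref{eq:direct}, these pairs lie in the causal capacity region whenever $X_k=g_k(U_k,S_{Tk})$ and $(Q,U_1,U_2)$ is independent of $(S,T,S_R)$.

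The next theorem contains \cite[Theorems 6 and 8]{Jafar}, where $S_{T1}$ and $S_{T2}$ are assumed independent. The case $\Delta=0$ with correlated side information is due to \cite{SAYC}.

\begin{theorem}\label{thm:mac}
If $(R_1,R_2)$ is achievable non-causally on this channel, then the causal capacity region contains a pair $(R_1',R_2')$ with
\[
R_1'\le R_1,\qquad R_2'\le R_2,\qquad R_1'+R_2'\ge R_1+R_2-\Delta .
\]
Hence the sum capacities differ by at most $\Delta$. If $T$ is a function of $S_R$, the two regions coincide. They are then the closed convex hull of the nonnegative pairs that satisfy $R(A)\le I(X_A;Y|X_{A^c},S_R)$ for all nonempty $A$, for some input law $P(x_1|s_{T1})P(x_2|s_{T2})$.
\end{theorem}

\begin{proof}
{[Comparison]} Fano's inequality and steps \eqref{eq:a}--\eqref{eq:c}, applied to $W_A$ given $W_{A^c}$, yield
\[
R(A)\le\frac1n\sum_{i=1}^n I(W_A;Z_i|W_{A^c},Q_i)+\Delta+\epsilon_n .
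\]
Let $J$ be an independent uniform time index, and put $Q=(J,Q_J)$ and $U_k=(Q,W_k)$. Then $U_1,U_2$ are independent given $Q$, the triple $(Q,U_1,U_2)$ is independent of $(S_J,T_J,S_{R,J})$, and $X_{k,J}$ is a function of $(U_k,S_{Tk,J})$. So \eqref{eq:mac} applies with $Z=Z_J$, and the last display reads $R(A)\le I_A+\Delta+\epsilon_n$.

Replace each $R_k$ by $\min(R_k,I_k)$. If the sum still exceeds $I_{12}$, lower the rates until it equals $I_{12}$. The new pair satisfies \eqref{eq:mac}. Conditional independence of the inputs gives $I_1+I_2\ge I_{12}$, so its sum is
\[
\min\{R_1+R_2,\ I_1+R_2,\ R_1+I_2,\ I_{12}\}\ge R_1+R_2-\Delta-\epsilon_n .
\]
Take $(R_1',R_2')$ to be a limit point of these pairs as $n\to\infty$.

{[Formula]} If $T$ is a function of $S_R$, then $\Delta=0$, and we have shown that both regions equal the closure of the union of the sets \eqref{eq:mac}. Given $(S_R,Q)$, the $U_k$ are independent, $X_k$ is a function of $U_k$, and $Y$ depends on $(U_1,U_2)$ only through $(X_1,X_2)$. Hence
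\[
I_A=I(U_A;Y|U_{A^c},S_R,Q)=I(X_A;Y|X_{A^c},S_R,Q).
\]
For each value of $Q$ the input law has the stated product form. Every such law is obtained from two independent tables, as in Corollary \ref{cor:formula}. Finally, the corners of the pentagon \eqref{eq:mac} are linear in $(I_1,I_2,I_{12})$, so averaging over $Q$ produces exactly the convex hull.
\end{proof}

\section{The Degraded Broadcast Channel}\label{sec:bc}
One transmitter with side information $T$ sends independent messages $W_1,W_2$, and receiver $k$ observes $Z_k=(Y_k,S_{Rk})$. As before, the states are i.i.d.\ and the channel is memoryless. We assume that the channel is degraded for each $t$: for some kernel $K$,
\[
P(z_2|x,t)=\sum_{z_1}P(z_1|x,t)K(z_2|z_1,t).
\]
As observed in \cite{Jafar}, degradedness reduces the sum rate to a single user question.

\begin{corollary}
The sum capacities of this channel satisfy $\Cc_\Sigma\le\Cn_\Sigma\le\Cc_\Sigma+H(T|S_{R1})$.
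\end{corollary}
\begin{proof}
From $(Z_1^n,T^n)$ one can simulate receiver 2, and so decode $W=(W_1,W_2)$. Fano's inequality gives $n(R_1+R_2-\epsilon_n)\le I(W;Z_1^n|T^n)$. By \eqref{eq:b}--\eqref{eq:d}, this is at most $n(\Cc_1+H(T|S_{R1}))$, where $\Cc_1\le\Cc_\Sigma$ is the causal capacity to receiver 1 alone.
\end{proof}

Our method does not reach the general broadcast channel. When all terminals know the state, its two capacity regions are equal by \cite{LNW}.

\section{The Degraded Relay Channel}\label{sec:relay}
The source and the relay both see $T$, and the destination sees $Z=(Y_D,S_D)$. The pairs $(T,S_D)$ are i.i.d., and the channel is memoryless and physically degraded, with law
\[
P(y_R|x_S,x_R,t)\,P(y_D|y_R,x_R,t,s_D).
\]
The relay input $X_{R,i}$ is a function of $(Y_R^{i-1},T^i)$ in the causal case and of $(Y_R^{i-1},T^n)$ in the non-causal case. In the latter, $Y_R^{i-1}$ may depend on $T_i$, so fixing $Q_i$ no longer produces a causal encoder. We use the standard cut-set argument and the tables of Corollary \ref{cor:formula} instead.

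The direct theorem needed is decode-and-forward \cite{CE}, \cite[Chapter 16]{EK}. Consider a relay channel without state, with inputs $U_S,U_R$, relay output $V$ and destination output $Z$. For any joint input law, every rate below $\min\{I(U_S,U_R;Z),\,I(U_S;V|U_R)\}$ is achievable.

\begin{theorem}[{cf.\ \cite[Theorem 9 and the bound following it]{Jafar}}]
For this relay channel, $C^*-H(T|S_D)\le\Cc\le\Cn\le C^*$, where
\[
C^*=\max_{P(x_S,x_R|t)}\min\{I(X_S,X_R;Y_D|S_D,T),\ I(X_S;Y_R|X_R,T)\}.
\]
In particular, $\Cc=\Cn=C^*$ if $T$ is a function of $S_D$.
\end{theorem}

\begin{proof}
The inputs are independent of $S_D$ given $T$, so the first term of the minimum equals $I(X_S,X_R;Z|T)$.

{[Achievability]} Given $P(x_S,x_R|t)$, draw the pairs $(U_S(t),U_R(t))$ from this law, independently for different $t$. Send $X_S=U_S(T)$ and $X_R=U_R(T)$. This causal rule creates a relay channel without state, with $V=(Y_R,T)$. Given $T=t$, the table entries at other values of $t$ are independent of $(X_S,X_R,Y_R,Z)$. Hence
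\begin{align*}
I(U_S;V|U_R)&=I(U_S;Y_R|U_R,T)=I(X_S;Y_R|X_R,T),\\
I(U_S,U_R;Z)&\ge I(U_S,U_R;Z,T)-H(T|S_D)=I(X_S,X_R;Z|T)-H(T|S_D).
\end{align*}
Decode-and-forward gives the lower bound.

{[Converse]} Take a non-causal code. By degradedness, $Z^n$ is independent of $W$ given $(Y_R^n,T^n)$. Also, $X_{R,i}$ is a function of $(Y_R^{i-1},T^n)$. The chain rule and memorylessness therefore give
\begin{align*}
I(W;Z^n|T^n)&\le\sum_{i=1}^n\bigl[H(Z_i|T_i)-H(Z_i|X_{S,i},X_{R,i},T_i)\bigr],\\
I(W;Z^n|T^n)&\le I(W;Y_R^n|T^n)\le\sum_{i=1}^n\bigl[H(Y_{R,i}|X_{R,i},T_i)-H(Y_{R,i}|X_{S,i},X_{R,i},T_i)\bigr].
\end{align*}
In each bracket the first entropy is concave in $P(x_S,x_R|t)$ and the second is linear. The two sums are thus at most $nI(X_S,X_R;Z|T)$ and $nI(X_S;Y_R|X_R,T)$, both evaluated at the time-averaged input law. Now \eqref{eq:fano} and \eqref{eq:a} give $\Cn\le C^*$.
\end{proof}

It matters that one code runs across all values of $T$. A separate relay code for each $t$, as in the achievability argument of \cite{Jafar}, yields an average of minima, which can be smaller than $C^*$. For example, suppose a fair bit $T$ selects whether only the source--relay link or only the relay--destination link carries a noiseless bit. Each state alone has capacity zero, while $C^*=1/2$.

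\section{Conclusion}
On a memoryless single user channel with i.i.d.\ states, each letter of a non-causal code is a mixture of causal encoders, indexed by the side information at the other times. Each of these conveys at most $\Cc$ bits, and revealing the current side information to the receiver adds at most $H(S_T|S_R)$ bits. Summing over the block proves Jafar's equality and his bound together. The same argument covers two transmitters with different side information and a common receiver, and the sum rate of the degraded broadcast channel. For the physically degraded relay channel, the conclusion follows from the ordinary cut-set bound and decode-and-forward.

\begin{thebibliography}{99}
\bibitem{Shannon58} C.~E. Shannon, ``Channels with side information at the transmitter,'' {\em IBM J. Res. Develop.}, vol.~2, pp.~289--293, 1958.

\bibitem{GP} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' {\em Probl. Control Inform. Theory}, vol.~9, pp.~19--31, 1980.

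\bibitem{Jafar} S.~A. Jafar, ``Capacity with causal and noncausal side information: A unified view,'' {\em IEEE Trans. Inform. Theory}, vol.~52, pp.~5468--5474, 2006. Theorem numbers refer to the preprint, arXiv:cs/0511001.

\bibitem{CS} G.~Caire and S.~Shamai, ``On the capacity of some channels with channel state information,'' {\em IEEE Trans. Inform. Theory}, vol.~45, pp.~2007--2019, 1999.

\bibitem{EK} A.~El~Gamal and Y.-H. Kim, {\em Network Information Theory}. Cambridge University Press, 2011.

\bibitem{GV} A.~J. Goldsmith and P.~P. Varaiya, ``Capacity of fading channels with channel side information,'' {\em IEEE Trans. Inform. Theory}, vol.~43, pp.~1986--1992, 1997.

\bibitem{Kim} Y.-H. Kim, ``A coding theorem for a class of stationary channels with feedback,'' arXiv:cs/0701041, Section 2.3, 2007.

\bibitem{LNW} A.~Lapidoth, B.~Ni, and L.~Wang, ``The equivalence of causal and noncausal state information on bipartite networks with state-cognizant receivers,'' arXiv:2604.25504, 2026.

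\bibitem{CY} G.~Como and S.~Y\"uksel, ``On the capacity of memoryless finite-state multiple-access channels with asymmetric state information at the encoders,'' arXiv:1012.1912, 2010.

\bibitem{SAYC} N.~\c{S}en, F.~Alajaji, S.~Y\"uksel, and G.~Como, ``Memoryless multiple access channel with asymmetric noisy state information at the encoders,'' {\em IEEE Trans. Inform. Theory}, vol.~59, pp.~7052--7070, 2013. See also arXiv:1201.4109.

\bibitem{Shannon48} C.~E. Shannon, ``A mathematical theory of communication,'' {\em Bell Syst. Tech. J.}, vol.~27, pp.~379--423 and 623--656, 1948.

\bibitem{HE} C.~Heegard and A.~El~Gamal, ``On the capacity of computer memory with defects,'' {\em IEEE Trans. Inform. Theory}, vol.~29, pp.~731--739, 1983.

\bibitem{CE} T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' {\em IEEE Trans. Inform. Theory}, vol.~25, pp.~572--584, 1979.
\end{thebibliography}
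\end{document}
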